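# High-order global error bounds for explicit feedback solutions: One-stock management problems with a small discount rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Optimal harvest rules can seldom be written down exactly, so approximate rules need error bounds. For quadratic utility, Sandal and Berge gave an $O(\delta^2)$ bound, in the discount rate $\delta$, on the relative error of a shifted zero-discount rule. We construct feedback rules $u_0,u_1,\dots$ from quadratures, running maxima and pointwise operations, each with a computable error bound. The setting is one stock and a utility that is strictly concave in the harvest. The orders below also require curvature bounds in the harvest, and natural growth bounded away from zero on the interval concerned. If the sustainable utility has a unique nondegenerate global maximum, the error of $u_n$ is $O(\delta^{6\cdot2^n-1})$, that is $\delta^5,\delta^{11},\delta^{23},\dots$, and these exponents are attained. If the discount-adjusted sustainable utility has a single peak of any shape, the error is $O(2^{-n}\delta^2)$. With any number of peaks it is $O(\delta^{2-2^{-n}})$. For smooth quadratic models with a unique nondegenerate maximum, the shifted rule itself has error $O(\delta^3)$, and no rule using only local data has a better order on that class.

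## Contents

1. Introduction
2. Dynamic Optimization with One Stock
3. The One-Way Problems
4. Two-Sided Bounds
5. Applications
6. Summary and Conclusions

## 1 Introduction

Many problems in resource management ask for a harvest rule that depends on the current stock. Sandal and Berge [1] studied such rules through the principle of extension and bounding functions, a method due to Krotov [2]. They solved the undiscounted problem algebraically and shifted the solution through the discounted equilibrium. Their Proposition 5.2 bounds the relative error by $O(\delta^2)$. It concerns quadratic utility, requires sign conditions on the shift and on the residual of the bounding function, and is proved for stocks below the equilibrium.

The closest later work is the alternating iteration of Sandal and Berge [3] and Sandal [4, 5], which rests on a balance between rents and comes with error bounds. We know these papers from their abstracts only, and our comparison is with the iteration in the form (12) below. In that form, each quadrature adds two to the order of accuracy in the example of Sec. 5.3, and convergence can fail for large $\delta$. The rules constructed here converge for every $\delta>0$. At a regular peak, and under curvature bounds, their order grows exponentially with the number of quadratures. The main result is Proposition 5.2.

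The construction borrows two classical ideas. One is Chaplygin's two-sided approximation of differential equations [6]. The other is that policy iteration is a Newton method [7, 8]. The usual convergence proofs do not apply directly, because our equation is not Lipschitz at the equilibria. For deterministic problems in any dimension, policy iteration has been analysed after discretization, with mesh-dependent rates [9, 10]. Results on the vanishing discount limit, such as [11, 12], estimate the convergence of value functions, whereas we estimate the loss from using a given feedback.

Sec. 2 states the problem, and Sec. 3 reduces it to two problems in which the stock moves one way only. The rules and their bounds are constructed in Sec. 4. Sec. 5 derives the orders of accuracy and compares them with the earlier rules. Sec. 6 sums up.

## 2 Dynamic Optimization with One Stock

For $\delta>0$ and an initial stock $x\in(a,b)$, let $V(x)$ be the supremum of

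$$J=\int_0^\infty e^{-\delta t}\,\Pi(x(t),u(t))\,dt,\qquad \dot x=g(x)-u,\quad x(t)\in X=[a,b],\quad u(t)\in U. \tag{1}$$

Admissible paths are locally absolutely continuous. The following assumptions hold throughout.

**Definition 2.1 Standing assumptions**

1. *The growth function $g$ is continuous on $X$ and positive on $(a,b)$.*
2. *Either $U=[0,\bar u]$ with $\bar u>\max g$, or $U=[0,\infty)$. In the second case we put $\bar u=\infty$ and require $\Pi(x,u)/u\to-\infty$ as $u\to\infty$, uniformly in $x$.*
3. *The utility $\Pi$ is continuous on $X\times U$ and strictly concave in $u$. The derivative $\mu(x)=\Pi_u(x,g(x))$ exists on $(a,b)$ and extends continuously to $X$.*

No concavity in $x$ is assumed, so several equilibria and Skiba thresholds [13] may occur. Let $M$ be a primitive of $\mu$, and define

$$S(x)=\Pi(x,g(x)),\qquad \tilde S=S-\delta M,\qquad k(x,w)=S(x)-\mu(x)w-\Pi(x,g(x)-w).$$

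Here $S$ is the sustainable utility and $\tilde S$ is its discount-adjusted form, as in [1]. The function $k$ is continuous, nonnegative and strictly convex in $w$. At interior $x$ we have $k(x,w)=o(w)$ as $w\to0$.

Along any path $\Pi=S-\mu\dot x-k(x,\dot x)$. Integration by parts gives the equivalent representation

$$\delta\,(J-M(x))=\delta\int_0^\infty e^{-\delta t}\{\tilde S-k\}\,dt. \tag{2}$$

We call this number the *payoff* of the path. If it is finite, the payoff $c(t)$ of the tail starting at time $t$ satisfies

$$c\le\max\tilde S,\qquad \dot c=\delta\{c-\tilde S(x)+k(x,\dot x)\}\quad\text{a.e.} \tag{3}$$

**Definition 2.2 Error** *The error of a rule at $x$ is $\epsilon(x)=\delta\,(V(x)-J)$, where $J$ is the value the rule obtains from $x$.*

The relative error of [1] is $\epsilon/S(x^{**})$, where $x^{**}$ maximizes $\tilde S$. The two have the same order when $S(x^{**})$ is bounded below by a positive constant.

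## 3 The One-Way Problems

### 3.1 Preliminary Considerations

Let $\Phi^+(x)$ and $\Phi^-(x)$ be the suprema of the payoff over nondecreasing and over nonincreasing paths from $x$. We describe the upward problem and usually omit the sign. Its speed limit is $\beta=g$. The downward problem is its mirror image, with $\beta=\bar u-g$ and with $k(x,-s)$ in place of $k(x,s)$.

Put

$$A=\Phi-\tilde S,\qquad Q(x)=\max_{[x,b]}\tilde S-\tilde S(x).$$

Resting is admissible and $k\ge0$, so $0\le A\le Q$. For $x\in(a,b)$ and $\alpha\ge0$ define

$$F(x,\alpha)=\inf_{0<s\le\beta(x)}\frac{\alpha+k(x,s)}{s}. \tag{4}$$

We often suppress the argument $x$.

**Proposition 3.1 Speed and loss** *The function $F$ is continuous. It is concave and nondecreasing in $\alpha$, with $F(0)=0$. For $\alpha>0$ it is positive, and the infimum is attained at a unique speed $v(x,\alpha)$, which is continuous in $(x,\alpha)$.*

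*For $m>0$ and $v=v(x,m)$, the loss*

$$\lambda(m,\alpha)=\alpha+k(v)-vF(\alpha)$$

*is nonnegative and convex in $\alpha$, and*

$$\lambda(m,\alpha)\le\alpha-m\qquad\text{for }\alpha\ge m. \tag{5}$$

Proof: As an infimum of increasing affine functions, $F$ is concave and nondecreasing in $\alpha$. For $\alpha>0$ the quotient in (4) tends to infinity as $s\to0$, and also as $s\to\infty$ if $\beta=\infty$. Both limits are locally uniform in $(x,\alpha)$. Hence minimizers exist and stay locally in a compact subset of $(0,\infty)$.

A minimizer is a zero of the nonnegative, strictly convex function $\alpha+k(s)-sF(\alpha)$, so it is unique. Compactness and uniqueness give continuity for $\alpha>0$. At $\alpha=0$, continuity and $F(0)=0$ follow from $0\le F\le(\alpha+k(s))/s$ with a small fixed $s$.

Nonnegativity and convexity of $\lambda$ follow from (4) and the concavity of $F$. Since $m+k(v)=vF(m)$, we have $\lambda=\alpha-m-v\{F(\alpha)-F(m)\}$, which gives (5).

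Q.E.D.

We put $v(x,0)=0$. The number $m$ will be a guess for the unknown $A(x)$.

### 3.2 Global Considerations

**Proposition 3.2 Rent balance** *The function $\Phi$ is continuous on $(a,b]$, and*

$$\Phi(z)-\Phi(x)\le\delta\int_x^zF(\xi,A(\xi))\,d\xi,\qquad a<x\le z\le b. \tag{6}$$

*On the set where $A>0$ it is $C^1$, with $\Phi'=\delta F(A)$.*

Proof: Move from $x$ to $x+h$ at a constant speed $s<\beta(x)$, and then continue nearly optimally. This gives

$$\Phi(x+h)\le\Phi(x)+\delta h\,\frac{A(x)+k(x,s)}{s}+o(h), \tag{7}$$

locally uniformly in $x$.

Next suppose that $\Phi(x)>\sigma:=\max_{[x,x+h]}\tilde S$, and take a nondecreasing path with $c(0)>\sigma$. It must reach $x+h$. Until it does, (3) gives $c\ge c(0)$ and $\dot c\ge\delta F(c(0)-\tilde S)\,\dot x$. Integrating and letting $c(0)\to\Phi(x)$, we obtain

$$\Phi(x+h)\ge\Phi(x)+\delta\int_x^{x+h}F(\xi,\Phi(x)-\tilde S(\xi))\,d\xi. \tag{8}$$

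In every case, therefore, $\Phi(x)\le\max\{\Phi(x+h),\sigma\}\le\Phi(x+h)+\sigma-\tilde S(x+h)$. Together with (7) this proves continuity on $(a,b)$. Continuity at $b$ follows from $0\le A\le Q$.

Taking the infimum over $s$ in (7) bounds the upper right Dini derivative of $\Phi$ by the continuous function $\delta F(A)$. This proves (6). Where $A>0$, (8) gives the opposite bound. A continuous function with a continuous right derivative is $C^1$.

Q.E.D.

That monotone paths suffice is well known for autonomous problems with one state; see Hartl [14]. We give a proof under the present assumptions.

**Proposition 3.3 Choice of direction** *For $x\in(a,b)$,*

$$\delta(V(x)-M(x))=\max\{\Phi^+(x),\Phi^-(x)\}.$$

Proof: Only "$\le$" needs proof. Suppose some path has $c(0)=\max_\pm\Phi^\pm(x)+\eta$ with $\eta>0$. Let $x^+(t)$ and $x^-(t)$ be its running maximum and minimum. Consider the continuous functions

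$$c-\Phi^+(x^+),\qquad c-\Phi^-(x^-),\qquad c-\tilde S(x(t)).$$

All three are at least $\eta$ at time zero. We show that they are at least $\eta$ for as long as they are all positive.

On such a time interval $c$ is increasing, by (3). At almost every time, either $\dot x^+=0$, or $x(t)=x^+$ and $\dot x=\dot x^+$. Hence $\dot c\ge\delta F(x^+,A(x^+))\,\dot x^+$, and (6) shows that the first function is at least $\eta$. The second is treated in the same way. Finally $x(t)=x^\pm(s)$ for one of the signs and some $s\le t$, so $c(t)\ge c(s)\ge\tilde S(x(t))+\eta$.

By continuity the three bounds hold for all time. Then $\dot c\ge\delta\eta$, which contradicts $c\le\max\tilde S$.

Q.E.D.

Now let $m$ be continuous and positive on $[x,z)$, where $z\le b$. Let the stock move towards $z$ with speed $v(\xi)=v(\xi,m(\xi))$. The travel time may be infinite. Define

$$E(\xi)=\exp\Big(-\delta\int_x^\xi\frac{ds}{v(s)}\Big),\qquad d\pi=\frac{\delta E}{v}\,d\xi.$$

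The mass of $\pi$ and the number $E(z)$ add up to one. If the payoff from $z$ onwards is $p$, the payoff from $x$ is

$$P(x,z;p)=\int_x^z\{\tilde S-k(v)\}\,d\pi+E(z)\,p.$$

**Proposition 3.4 Error identity** *We have $P(x,z;\Phi(z))\le\Phi(x)$. If $A>0$ on $[x,z)$, then*

$$\Phi(x)-P(x,z;p)=\int_x^z\lambda(m,A)\,d\pi+E(z)\{\Phi(z)-p\}. \tag{9}$$

Proof: The inequality follows by joining paths. By Proposition 3.2,

$$(E\Phi)'=\frac{\delta E}{v}\{vF(A)-A-\tilde S\}=-\frac{\delta E}{v}\{\lambda(m,A)+\tilde S-k(v)\}.$$

Integrate over $[x,z']$ and let $z'\uparrow z$. Monotone convergence applies to the terms containing $\lambda$ and $k$.

Q.E.D.

## 4 Two-Sided Bounds

### 4.1 Enclosures and Their Feedback

**Definition 4.1 Enclosure** *An enclosure is a pair of continuous functions on $(a,b]$ with $0\le\underline A\le A\le\overline A\le Q$, such that $L=\tilde S+\underline A$ satisfies*

$$\liminf_{h\downarrow0}\frac{L(x+h)-L(x)}{h}\ge\delta F(x,\underline A(x))\qquad\text{wherever }\underline A(x)>0. \tag{10}$$

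*Its width is $D=\overline A-\underline A$.*

Given one enclosure for each direction, we define the feedback

$$u(x)=\begin{cases}g(x)-v^+(x,\underline A^+(x)),&\underline A^+(x)\ge\underline A^-(x),\\[2pt] g(x)+v^-(x,\underline A^-(x)),&\text{otherwise.}\end{cases} \tag{11}$$

The stock is held fixed once it reaches a point of zero speed or an end of $X$.

**Proposition 4.1 A computable error bound** *The feedback (11) never changes direction. If $\underline A^+(x)\ge\underline A^-(x)$, its payoff is $P(x,z;\tilde S(z))$, where $m=\underline A^+$ and $z$ is the first zero of $\underline A^+$ in $[x,b]$. The other case is symmetric. In both cases*

$$0\le\epsilon(x)\le\max\{D^+(x),D^-(x)\}.$$

Proof: Let $L^+(x)\ge L^-(x)$. By (10), $L^+$ is strictly increasing on $[x,z]$. For $\xi\in(x,z)$, let $\xi'$ be the largest zero of $\underline A^-$ in $[x,\xi]$, or $\xi'=x$ if there is none. The downward form of (10) gives the first inequality in

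$$L^-(\xi)\le L^-(\xi')\le L^+(\xi')\le L^+(\xi).$$

The last inequality is strict if $\xi'<\xi$, and the middle one is strict if $\xi'=\xi$. So the upward branch applies throughout $(x,z)$. If $z<b$, both lower functions vanish at $z$, and the stock rests there.

Since $vF(\underline A)=\underline A+k(v)$, condition (10) says that $\xi\mapsto P(x,\xi;L^+(\xi))$ has a nonnegative lower right Dini derivative. The payoff is therefore at least $L^+(x)=\max_\pm L^\pm(x)$. Now use Proposition 3.3 and $\Phi^\pm\le L^\pm+D^\pm$.

Q.E.D.

### 4.2 A First Enclosure

We start with two steps of an alternating iteration, an idea taken from [3, 4, 5]. For continuous $\alpha\ge0$ put $(\mathcal T\alpha)(b)=0$ and

$$(\mathcal T\alpha)(x)=\sup_{x\le z<b}\Big\{\tilde S(z)-\delta\int_x^zF(\xi,\alpha(\xi))\,d\xi\Big\}-\tilde S(x). \tag{12}$$

**Proposition 4.2 Starting pair** *The functions $\underline A_0=\mathcal TQ$ and $\overline A_0=\mathcal T\underline A_0$ form an enclosure.*

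Proof: The map $\mathcal T$ reverses order, $\mathcal T0=Q$, and $\mathcal T\alpha$ is continuous with $0\le\mathcal T\alpha\le Q$. By (6), $\mathcal TA\le A$. Integrating $\Phi'=\delta F(A)$ up to the first zero of $A$ shows that $\mathcal TA=A$. Thus $A\le Q$ gives $\underline A_0\le A$, and this gives $A\le\overline A_0$.

Let $N$ be a primitive of $\delta F(Q)$. Then $L_0-N$ is the running supremum, from the right, of $\tilde S-N$. It is locally constant where $L_0>\tilde S$. There $L_0'=\delta F(Q)\ge\delta F(\underline A_0)$, which proves (10).

Q.E.D.

### 4.3 Improving an Enclosure

**Definition 4.2 The step** *Where $\overline A=0$, both new functions are zero. On a component of $\{\overline A>0\}$ with right end $e$, take the guess $m=(\underline A+\overline A)/2$ and put*

$$\underline A_{\rm new}(x)=\sup_{x\le z\le e}P(x,z;L(z))-\tilde S(x),$$

$$B(x)=\int_x^e\max\{\lambda(m,\underline A),\lambda(m,\overline A)\}\,d\pi,$$

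$$\overline A_{\rm new}(x)=\min\Big\{\overline A(x),\ \ \underline A_{\rm new}(x)+B(x),\ \ \underline A_{\rm new}(x)+\tfrac12\max_{[x,e]}D\Big\}.$$

The term containing $B$ produces the high orders in $\delta$. The last term secures convergence when $\delta$ is not small.

**Proposition 4.3 Improvement** *The new pair is an enclosure contained in the old one, and*

$$D_{\rm new}(x)\le\min\Big\{B(x),\ \tfrac12\max_{[x,e]}D\Big\}. \tag{13}$$

Proof: The choice $z=x$ gives $L_{\rm new}\ge L$. Proposition 3.4 and $L\le\Phi$ give $L_{\rm new}\le\Phi$. For the upper bound we use (9) with $p=L(z)$ and two choices of $z$.

First let $z$ be the first zero of $A$ in $[x,e]$. The terminal term in (9) vanishes. By convexity, $\lambda(m,A)$ is at most the integrand of $B$. Hence $\Phi(x)-L_{\rm new}(x)\le B(x)$.

Next let $z$ be the first point of $[x,e]$ at which $A\le m$. It exists because $A(e)=m(e)=0$. Before $z$, (5) gives $\lambda(m,A)\le A-m\le D/2$. At $z$ we have $\Phi-L\le m-\underline A=D/2$. The weights in (9) add up to one, so $\Phi(x)-L_{\rm new}(x)\le\frac12\max_{[x,e]}D$. This proves $A\le\overline A_{\rm new}$, and (13) holds by definition.

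For continuity, choose primitives on the component with $T'=1/v$ and $N'=\delta e^{-\delta T}(\tilde S-k(v))/v$. Then

$$(e^{-\delta T}L_{\rm new}+N)(x)=\sup_{x\le z<e}\,(e^{-\delta T}L+N)(z). \tag{14}$$

Thus $L_{\rm new}$ is continuous on the component. The function $B$ is either continuous or identically infinite there, so $\overline A_{\rm new}$ is continuous too. At zeros of $\overline A$, continuity follows because both new functions lie between $0$ and $\overline A$.

It remains to verify (10). Where $L_{\rm new}>L$, the supremum in (14) is locally constant, so

$$L_{\rm new}'=\delta\,\frac{\underline A_{\rm new}+k(v)}{v}\ge\delta F(\underline A_{\rm new}).$$

Where $L_{\rm new}=L$, (10) is inherited from $L$, since $L_{\rm new}\ge L$ everywhere.

Q.E.D.

### 4.4 Summary

Start from Proposition 4.2 and perform $n$ steps in each direction. We write $u_n$ for the resulting feedback (11), $\epsilon_n$ for its error and $D_n^\pm$ for the widths.

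By (14), a step takes three quadratures, for $T$, $N$ and $B$, besides running maxima and pointwise operations. The last upper function is needed only for the error bound. Once $\tilde S$ is known, $u_n$ therefore takes $3n+1$ quadratures per direction.

For every $\delta>0$, under the standing assumptions alone, Propositions 4.1 and 4.3 give

$$\epsilon_n(x)\le\max_\pm D_n^\pm(x)\le2^{-n}(\max\tilde S-\min\tilde S). \tag{15}$$

## 5 Applications

### 5.1 A special class of problems

**Definition 5.1 Curvature bounds** *The model has curvature bounds on a closed interval $Y\subseteq X$ if there are $v_0>0$ and $0<\Gamma_1\le\Gamma_2$ such that, for $x\in Y$:*

1. *$v_0\le g(x)\le\bar u-v_0$;*
2. *$\Pi(x,u)+\Gamma_1u^2$ is concave in $u$;*
3. *$k(x,w)\le\Gamma_2w^2$ for $|w|\le v_0$.*

The class studied in [1] is $\Pi=\gamma(x)u-\Gamma(x)u^2$ with $u\ge0$. Here $k=\Gamma w^2$. If $\gamma$ and $\Gamma>0$ are continuous, the curvature bounds hold on every closed interval on which $g>0$. The two branches of (11) become

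$$u_n=\max\Big\{0,\ g-\sqrt{\underline A_n^+/\Gamma}\Big\},\qquad u_n=g+\sqrt{\underline A_n^-/\Gamma}.$$

The first branch includes the harvest moratorium.

Returning to the general case, fix $\omega>0$ with $\omega\ge2(\max\tilde S-\min\tilde S)$. One value serves for all $\delta\le1$. Put

$$C_1=\frac{\sqrt\omega}{v_0}+\frac{\Gamma_2v_0}{\sqrt\omega},\qquad C_2=\frac{C_1^2}{2\Gamma_1}\ge2.$$

**Proposition 5.1 Quadratic loss** *Assume curvature bounds on $Y$. For $x\in Y\cap(a,b)$, $0\le\alpha\le\omega$ and $0<m\le\omega$,*

$$F(\alpha)\le C_1\sqrt\alpha,\qquad \frac1{v(x,m)}\le\frac{C_1}{\sqrt m},\qquad |F(\alpha)-F(m)|\le\frac{C_1|\alpha-m|}{\sqrt{\max(\alpha,m)}}, \tag{16}$$

$$\lambda(m,\alpha)\le C_2\,\frac{(\alpha-m)^2}{\max(\alpha,m)}. \tag{17}$$

Proof: The first bound follows by taking $s=v_0\sqrt{\alpha/\omega}$ in (4). The second follows from $m/v\le F(m)$. For the third, concavity and $F(0)=0$ bound the slope between $\alpha$ and $m$ by $F(t)/t$, where $t=\max(\alpha,m)$.

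Write $v=v(x,m)$, $w=v(x,\alpha)$ and $h_\alpha(s)=\alpha+k(s)-sF(\alpha)$. On the interval of speeds, $h_\alpha$ has its minimum $0$ at $w$, and $h_\alpha-\Gamma_1s^2$ is convex. Hence $h_\alpha(v)\ge\Gamma_1(v-w)^2$, and the same bound holds for $h_m(w)$. Direct calculation then gives

$$2\Gamma_1(w-v)^2\le h_\alpha(v)+h_m(w)=(w-v)\{F(\alpha)-F(m)\}.$$

It follows that $\lambda=h_\alpha(v)\le\{F(\alpha)-F(m)\}^2/(2\Gamma_1)$. Now use (16).

Q.E.D.

### 5.2 Bounds on accuracy

Let $x^{**}$ be a global maximizer of $\tilde S$, and write $y=|x-x^{**}|$.

**Definition 5.2 Regular peak** *The model has a regular peak in $Y$ if there are $q_1,q_2>0$ such that, for all small $\delta$, we have $x^{**}\in Y$ and*

$$q_1y^2\le\tilde S(x^{**})-\tilde S(x)\le q_2y^2\qquad\text{on }X.$$

This holds if $S\in C^2$, $\mu\in C^1$, and $S$ has a unique global maximizer $x^*$, interior to $Y$, with $S''(x^*)<0$. Indeed, $\tilde S$ then tends to $S$ in $C^2$ as $\delta\to0$. Lower local maxima are allowed.

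We can now state the main result.

**Proposition 5.2 Orders of accuracy** *Assume curvature bounds on $Y$, and let $x\in Y\cap(a,b)$ and $n\ge0$.*

*(a) If the model has a regular peak in $Y$, there are $C,K,\delta_1>0$, independent of $n$ and $x$, such that*

$$\epsilon_n(x)\le C\,(K\delta)^{6\cdot2^n-1}\,y^2\qquad\text{for }0<\delta\le\delta_1.$$

*(b) Let $\delta>0$ be arbitrary. If $x^{**}\in Y$ and $\tilde S$ is nondecreasing on $[a,x^{**}]$ and nonincreasing on $[x^{**},b]$, then*

$$\epsilon_n(x)\le2^{1-n}C_1^2C_2\,\delta^2y^2.$$

*(c) Let $\delta>0$ be arbitrary and $Y=X$. Whatever the shape of $\tilde S$,*

$$\epsilon_n(x)\le\{C_1C_2(b-a)\,\delta\}^{\,2-2^{-n}}\ \omega^{\,2^{-n-1}}.$$

Proof: In (a) and (b) the error at $x^{**}$ is zero, and by symmetry we may take $x<x^{**}$. On $[x,x^{**}]$ we have $Q=\tilde S(x^{**})-\tilde S$. Only points $z\le x^{**}$ matter in (12), and $e\le x^{**}$ in every step.

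(a) By (12) and (16),

$$0\le Q-\underline A_0\le\delta\int_x^{x^{**}}F(Q)\,d\xi\le\tfrac12C_1\sqrt{q_2}\,\delta y^2. \tag{18}$$

Put $q_0=q_1/2$, and take $\delta_1\le1$ so small that Definition 5.2 applies and the right side of (18) is at most $q_0y^2$. Then $\underline A_0\ge q_0y^2$ on $[x,x^{**}]$. Moreover,

$$L_0^+(x)\ge\tilde S(x^{**})-q_0y^2>\max_{[a,x]}\tilde S\ge\Phi^-(x).$$

Thus the upward direction is optimal, and every $u_n$ moves the stock to $x^{**}$. Using (12), (16) and (18) again,

$$D_0\le\delta\int_x^{x^{**}}\{F(Q)-F(\underline A_0)\}\,d\xi\le C_3\,\delta^2y^2,\qquad C_3=\tfrac14C_1^2\sqrt{q_2/q_1}.$$

Suppose that $m,\alpha\in[0,\omega]$ satisfy $m\ge q_0y^2$ and $|m-\alpha|\le\theta y^2$. By (16) and (17),

$$\frac{\lambda(m,\alpha)}{v}\le2C_4\,\theta^2y,\qquad C_4=\frac{C_1C_2}{2q_0^{3/2}}. \tag{19}$$

Since $E\le1$, a loss obeying (19) on $[x,x^{**})$ has $\pi$-integral at most $C_4\delta\theta^2y^2$.

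Let $\theta_n$ be the supremum of $D_n/y^2$ over $Y\cap(a,x^{**})$. Apply the last estimate first to $B$, and then to (9) with $m=\underline A_n$ and $z=x^{**}$. This gives

$$\theta_{n+1}\le C_4\delta\,\theta_n^2,\qquad \epsilon_n(x)\le C_4\delta\,\theta_n^2\,y^2.$$

By induction $C_4\delta\theta_n\le(C_3C_4\delta^3)^{2^n}$. Part (a) follows with $K=(C_3C_4)^{1/3}$ and $C=K/C_4$.

(b) Here $Q^-(x)=0$, so only the upward problem contributes. Since $Q$ is nonincreasing on $[x,x^{**}]$, (12) and (16) give $Q-\underline A_0\le C_1\delta y\sqrt Q$. Hence

$$\Lambda:=(Q-\underline A_0)^2/Q\le C_1^2\delta^2y^2,$$

where $\Lambda=0$ if $Q=0$. For $m,\alpha\in[\underline A_0,Q]$ with $m>0$, (17) gives

$$\lambda(m,\alpha)\le C_2\max(m,\alpha)\Big(1-\frac{\min(m,\alpha)}{\max(m,\alpha)}\Big)^2\le C_2\Lambda.$$

Therefore $D_1\le B\le C_1^2C_2\delta^2y^2$. Since $y$ decreases towards $x^{**}$, (13) and Proposition 4.1 prove the claim for $n\ge1$.

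For $n=0$ use (9). The loss is at most $C_2\Lambda$. At the resting point $z$ we have $\underline A_0(z)=0$, so $A(z)\le Q(z)=\Lambda(z)$.

(c) Fix a direction, and put $\kappa=C_1C_2(b-a)\delta$. In a step we have $m\ge D/2$, and both ends of the enclosure are at distance $D/2$ from $m$. By (16) and (17), either loss in $B$, divided by $v$, is at most $C_1C_2\sqrt D$. In the supremum norm this gives

$$\|D_{n+1}\|\le\kappa\,\|D_n\|^{1/2}.$$

Also $\|D_0\|\le\|Q-\mathcal TQ\|\le\kappa\sqrt\omega$. Induction and Proposition 4.1 finish the proof.

Q.E.D.

### 5.3 An Example

Take

$$X=[\tfrac14,\tfrac34],\qquad g=\sqrt{x(1-x)},\qquad \Pi=2g(x)u-u^2,\qquad u\ge0. \tag{20}$$

Then $\mu=0$, and we take $M=0$. We have $x^{**}=\frac12$, $\tilde S=\frac14-y^2$ and $k=w^2$. For $\alpha,m\le\frac1{16}$ the speed limit is inactive, so

$$F(\alpha)=2\sqrt\alpha,\qquad v=\sqrt m,\qquad \lambda(m,\alpha)=(\sqrt m-\sqrt\alpha)^2.$$

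Let $r>0$ solve $r^2+\delta r=1$. Differentiating $e^{-\delta t}(\tilde S+r^2y^2)$ shows that any path has payoff

$$\tilde S(x)+r^2y^2-\delta\int_0^\infty e^{-\delta t}\{\dot x-r(\tfrac12-x(t))\}^2dt.$$

Hence $A=r^2y^2$ in the direction of the peak, and the rule with speed $\rho y$ has error

$$\frac{\delta(\rho-r)^2}{\delta+2\rho}\,y^2. \tag{21}$$

**Proposition 5.3 The exponents are attained** *In model (20), for fixed $n$ and $x\ne\frac12$,*

$$\epsilon_n(x)\sim32\,(\delta/4)^{6\cdot2^n-1}\,y^2\qquad\text{as }\delta\to0.$$

Proof: For $0\le s\le1$, (12) gives $\mathcal T(sy^2)=\max\{0,1-\delta\sqrt s\}\,y^2$. We show by induction that $A-\underline A_n=l_ny^2$ and $D_n=d_ny^2$, with $l_n\sim d_n\to0$. Initially $l_0=\delta(1-r)$ and $d_0=\delta(1-\sqrt{1-\delta})$. Both are asymptotic to $\delta^2/2$.

The next step uses a speed $\rho y$ with $\rho^2=r^2-l_n+d_n/2$. Thus $|\rho-r|\sim d_n/4$, and both losses in $B$ are asymptotic to $d_n^2y^2/16$. Evaluating (9) and $B$ gives

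$$l_{n+1}=\min\Big\{l_n,\frac{\delta(\rho-r)^2}{\delta+2\rho}\Big\}\sim\frac{\delta d_n^2}{32},\qquad \frac B{y^2}\sim\frac{\delta d_n^2}{32},$$

where $B/y^2$ does not depend on $x$. Since $l_{n+1}\le d_{n+1}\le B/y^2$, the induction closes, and $\delta d_n/32\sim(\delta/4)^{3\cdot2^n}$. Finally (21), with $\rho^2=r^2-l_n$, gives $\epsilon_n\sim\delta d_n^2y^2/8$.

Q.E.D.

The example also allows a comparison with the alternating iteration. After $N$ quadratures that iteration gives $\mathcal T^NQ=s_Ny^2$, where $s_0=1$ and $s_{N+1}=\max\{0,1-\delta\sqrt{s_N}\}$. As $\delta\to0$ we have $s_N-r^2\sim\delta(-\delta/2)^N$. By (21), the corresponding feedback has error of exact order $\delta^{2N+3}$.

| Quadratures | 1 | 4 | 7 | 10 | 13 |
|---|---|---|---|---|---|
| Exponent for iteration (12) | 5 | 11 | 17 | 23 | 29 |
| Exponent for $u_n$ | 5 | 11 | 23 | 47 | 95 |

For $\delta\ge1$ the sequence $s_N$ alternates between $1$ and $0$, while (15) still applies to $u_n$.

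### 5.4 The shifted rule and other local rules

Call a model *smooth quadratic* if the following hold:

- $\Pi=\gamma u-\Gamma u^2$ on $U=[0,\infty)$;
- $g$, $\gamma$ and $\Gamma>0$ are $C^4$ on $X$;
- $S$ has a unique global maximizer $x^*\in(a,b)$, with $S''(x^*)<0$.

Put

$$\varphi_\delta(x)=\operatorname{sgn}(x^{**}-x)\sqrt{\{\tilde S(x^{**})-\tilde S(x)\}/\Gamma(x)}.$$

The shifted rule of [1] is $\tilde u=\max\{0,\,g-\varphi_0+\Delta\}$, with $\Delta=\varphi_0(x^{**})$.

**Proposition 5.4 The shifted rule** *In a smooth quadratic model the error of $\tilde u$ is $O(\delta^3y^2)$, uniformly on closed subintervals of $(a,b)$.*

Proof: By the implicit function theorem, $x^{**}$ is a $C^3$ function of small $\delta\ge0$. Taylor's formula gives $\varphi_\delta=(x^{**}-x)\sqrt{H/\Gamma}$, where

$$H(x,\delta)=-\int_0^1(1-t)\,\tilde S''(x^{**}+t(x-x^{**}))\,dt\ge q_1.$$

Thus $\varphi_\delta(x)$ is $C^2$ in $(x,\delta)$, and $\varphi_0'-\varphi_\delta'=O(\delta)$. Both $\varphi_0-\Delta$ and $\varphi_\delta$ vanish at $x^{**}$. Integrating from that point gives $\varphi_0-\Delta=\varphi_\delta\,(1+O(\delta))$.

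So $\tilde u$ moves the stock towards $x^{**}$ with speed $v(x,m)$, where $m=\Gamma(\varphi_0-\Delta)^2=Q\,(1+O(\delta))$. By (18), $|m-A|=O(\delta)y^2$. Apply (9) and (19) with $\theta=O(\delta)$.

Q.E.D.

We call a rule *local* if its harvest at $x$ is determined by $\delta$, the points $x,x^*,x^{**}$, and the restrictions of $g,\gamma,\Gamma$ to arbitrarily small neighbourhoods of these points. We consider only rules that generate a unique admissible path from each initial stock. The shifted rule is local, and so is any such rule given by a formula in derivatives of the data at the three points.

**Proposition 5.5 A barrier for local rules** *There are two smooth quadratic models, an initial stock and a constant $c_0>0$ with the following property. For all small $\delta$, every local rule has error at least $c_0\delta^3$ in one of the two models.*

Proof: Model 1 is (20). In model 2 replace $g^2$ by $x(1-x)-\psi(x)$ and keep $\Pi=2gu-u^2$. Here $\psi\not\equiv0$ is smooth, supported in $(0.42,0.48)$, and satisfies $0\le\psi\le\frac1{32}$. In both models $x^*=x^{**}=\frac12$. The data agree near this point and on a neighbourhood of $Z=[0.25,0.4]$ in $X$.

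Let $w_i=\sqrt{A_i}$ be the optimal upward speed in model $i$, extended continuously to $0.25$. Then $w_i\le\frac14$. By Proposition 3.2 and (18),

$$A_i(x)=Q_i(x)-2\delta\int_x^{1/2}\sqrt{Q_i}\,d\xi+O(\delta^2).$$

Since $Q_2=Q_1+\psi$, we get $w_1-w_2\ge c_1\delta$ on $Z$ for some $c_1>0$ and all small $\delta$.

Start at $0.3$. A local rule generates the same path in both models up to the time $\tau\le\infty$ at which it first reaches $0.4$. On $Z$ the optimal payoff is $\Phi_i=S+w_i^2$, and $\Phi_i'=2\delta w_i$. Differentiating $e^{-\delta t}\Phi_i(x(t))$ shows that the error in model $i$ is at least

$$\delta\int_0^\tau e^{-\delta t}(\dot x-w_i)^2\,dt.$$

If $\tau\ge0.1$, the claim follows from $(\dot x-w_1)^2+(\dot x-w_2)^2\ge c_1^2\delta^2/2$. If $\tau<0.1$, then $\int_0^\tau(\dot x-w_1)\,dt\ge0.075$. By the Cauchy–Schwarz inequality, the error in model 1 is then at least a constant times $\delta$.

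Q.E.D.

The passage in [1] from an explicit bound to the order $\delta^2$ uses $\Delta=O(\delta)$. This can fail at a flat peak, where Proposition 5.2(b) still applies.

**Proposition 5.6 A flat peak** *Let $X=[\frac14,\frac34]$, $s=\frac12-x$, $\Gamma=1$ and $\gamma=2g+1$, where $g>0$ solves $g^2+g=2-s^6$. From any fixed $x\in(\frac14,\frac12)$, the error of $\tilde u$ is at least a positive constant times $\delta^{9/5}$ for small $\delta$. The error of $u_0$ is $O(\delta^2)$.*

Proof: Here $\mu=1$, and we may take $\tilde S=2-s^6+\delta s$. This is concave, with its peak at $s_\delta=(\delta/6)^{1/5}$, so Proposition 5.2(b) gives the second claim.

Below $x^{**}$ we have $\tilde S'>0$, so (6) forces $A>0$ and (9) applies. The shifted rule has speed $v=s^3-s_\delta^3$. With $s=ts_\delta$,

$$Q=s_\delta^6(t^6-6t+5),\qquad Q-v^2=2s_\delta^6(t-1)^2(t+2).$$

On the stretch $2\le t\le3$ we have $Q-A\le2\delta\int_x^{x^{**}}\sqrt Q\,d\xi=O(s_\delta^9)$. Hence the loss $(\sqrt A-v)^2$ is at least a constant times $s_\delta^6$ there.

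Crossing this stretch takes a constant times $s_\delta^{-2}$ units of time, and it is completed by time $O(s_\delta^{-2})=o(1/\delta)$. By (9), the error is at least a constant times $\delta s_\delta^4$, which has order $\delta^{9/5}$.

Q.E.D.

## 6 Summary and Conclusions

The problem was reduced to two one-way problems, whose values were enclosed by functions computed by quadrature. The lower functions define stationary feedback rules, and the upper functions bound their errors. For strictly concave utility, these errors tend to zero at every discount rate.

Under curvature bounds and at a regular peak, the $O(\delta^2)$ estimate of [1] is replaced by $O(\delta^{6\cdot2^n-1})$. The bound holds on both sides of the equilibrium, allows a moratorium, and has exponents that are attained. For smooth quadratic models the shifted rule has order $\delta^3$, which is the best order a local rule can guarantee. At a flat peak it can fall short of order $\delta^2$, whereas the new rules keep that order for a single peak of any shape.

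All results concern one deterministic state variable and exact quadratures. We have not shown that the exponents in Proposition 5.2(b) and (c) are optimal.
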